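\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\sz}{\mathfrak n}
\newcommand{\bgap}{b_{\mathrm{gap}}}
\newcommand{\Mov}{\mathrm{Mov}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\APE}{\texttt{APE}}

\title{Learning Constrained MDPs along a Short Path:\\ Uniform-PAC Guarantees with Bounded Total Oscillation}
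\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform-PAC and last-iterate guarantees for constrained Markov decision processes (CMDPs) control the return and the constraint violation, but allow the policy itself to oscillate forever. We ask how far a learner's occupancy measure must travel, in total, over infinitely many episodes. For a tabular CMDP with $X$ states, $A$ actions, horizon $H$ and $N$ constraints, we give an algorithm whose $k$-th policy is Markov and $\tO(k^{-1/2})$-optimal and feasible, and whose total movement is $O(H^3(N+1)^5)$ times a polylogarithm of $XAH(N+1)$. This bound is independent of the number of episodes, the confidence level, the Slater gap and all instance-dependent gaps. Conversely, every algorithm whose errors vanish, however slowly, can be forced to move $\Omega(H\sqrt N)$. Unavoidable oscillation is therefore polynomial in the number of constraints and only polylogarithmic in the numbers of states and actions. The usual entropy regularization does not achieve this: its solution path can have length $\Omega(\sqrt A)$ with two constraints. Our upper bound is information-theoretic, and the algorithm is not computationally efficient.
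\end{abstract}

\section{Introduction}

In the online CMDP problem \citep{efroni}, an agent learns to maximize a return subject to constraints on other returns. Algorithms for this problem are known to oscillate \citep{moskovitz}. Oscillation matters because a deployed policy affects many more quantities than the few that appear in its objective and constraints.

\citet{kitamura} addressed oscillation through the Uniform-PAC criterion of \citet{dann}. Their regularized primal-dual algorithm runs forever and, for all $\varepsilon$ at once, plays only $\tO(\varepsilon^{-7})$ policies that are $\varepsilon$-suboptimal or $\varepsilon$-infeasible. Related guarantees appear in \citet{muller}, \citet{zuo} and \citet{tran}.

Such guarantees describe $N+1$ numbers per episode. An algorithm that alternates forever between two very different optimal policies satisfies all of them. To measure oscillation itself, we use the \emph{total movement}: the $\ell_1$ length of the infinite sequence of occupancy measures that the learner plays. It bounds the total variation of the learning curve of every bounded reward, including rewards the learner has never been told about.

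The standard tools do not control this quantity well. Rare updates give a bound that grows with the number of episodes, and a learner cannot stop updating, because the optimal randomization generally depends on the exact transition probabilities. Regularization selects a unique target policy, but we show that the target can zigzag as the regularization is removed. Algorithms for chasing nested convex bodies pay a polynomial in the dimension \citep{bubeck}, which here is $XAH$. This leaves the following question.

\begin{center}
\emph{Can a CMDP be learned at the optimal rate with bounded total oscillation,\\ and must the bound grow polynomially with the size of the CMDP?}
\end{center}

We show that bounded oscillation is possible, and that its size is governed by the number of constraints and the horizon.
\begin{enumerate}
\item \textbf{A}nchored \textbf{P}olicy \textbf{E}limination (\APE) has error $\tO(k^{-1/2})$ in every episode $k$ and total movement $\mathrm{poly}(H,N,\ln(XA))$ (Theorem~\ref{thm:main}).
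\item Every algorithm with vanishing errors has movement $\Omega(H\sqrt N)$ on some CMDP with two actions and $O(N^2)$ states (Theorem~\ref{thm:lower}).
\item The path of regularized saddle points that \citet{kitamura} track can have length $\Omega(\sqrt A)$ when $X$, $H$ and $N$ are constants (Proposition~\ref{prop:path}). On these instances \APE{} moves $\mathrm{polylog}(A)$.
\end{enumerate}
To our knowledge, no earlier online CMDP algorithm comes with a bound on total movement that is uniform over instances and over time. Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering\small
\caption{Guarantees for online tabular CMDPs. The middle columns show only the dependence on the number of episodes $K$ and the accuracy $\varepsilon$. Strong regret sums the positive parts of the errors. A dash means that no bound is stated.}
\label{tab}
\begin{tabular}{lccc}
\toprule
& Strong regret & Uniform-PAC & Total movement\\
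\midrule
\citet{efroni}, \citet{stradi} & $\tO(\sqrt K)$ & -- & --\\
\citet{muller} & $\tO(K^{0.93})$ & -- & --\\
\citet{kitamura} & $\tO(K^{6/7})$ & $\tO(\varepsilon^{-7})$ & --\\
\APE & $\tO(\sqrt K)$ & $\tO(\varepsilon^{-2})$ & $\mathrm{poly}(H,N,\ln(XA))$\\
\midrule
Any algorithm with vanishing errors & & & $\Omega(H\sqrt N)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

We write $[N]=\{1,\dots,N\}$ and $u_+=\max\{u,0\}$. For $p,q\in[0,1]$, let $\underline p=\min\{p,1-p\}$, and let $\kl(p,q)$ be the KL divergence between the corresponding Bernoulli laws. The notation $O(\cdot)$ hides only absolute constants, and $\tO(\cdot)$ also hides logarithms.

\paragraph{Constrained Markov Decision Processes.}
A CMDP has $X$ states, $A\ge2$ actions, horizon $H$, a fixed initial state $x_1$, a step-dependent kernel $P$, rewards $r^0,\dots,r^N$ with values in $[0,1]$, and thresholds $b\in[0,H]^N$. Let $\Pi$ be the set of randomized Markov policies. The occupancy measure $w^\pi[P]$ lists the probabilities that $\pi$ visits $(x,a)$ at step $h$. The value of a reward $g$ is $V^\pi[P,g]=\ip{g}{w^\pi[P]}$.

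The occupancy measures form a convex polytope $W[P]$ \citep{altman}. In particular, for a given kernel, every mixture of policies has the same occupancy measure as some Markov policy.

\subsection{Learning Problem Setup}
The learner knows the rewards and thresholds but not $P$. In episode $k=1,2,\dots$ it plays $\pi^k\in\Pi$ and observes a trajectory. Let $V^\star$ be the largest value of $V^\pi[P,r^0]$ subject to $V^\pi[P,r^n]\ge b^n$ for all $n\in[N]$.

\begin{assumption}[Slater condition]\label{ass}
The learner knows a number $\bgap>0$ such that some unknown policy satisfies $V^\pi[P,r^n]\ge b^n+\bgap$ for all $n\in[N]$.
\end{assumption}

\subsection{Performance Measure}
The violation of $\pi$ is $\mathrm{vio}_P(\pi)=\max_n(b^n-V^\pi[P,r^n])_+$, taken to be zero when $N=0$. The error in episode $k$ is
\[
\Delta^k=\max\{V^\star-V^{\pi^k}[P,r^0],\ \mathrm{vio}_P(\pi^k)\}.
\]
An algorithm is \emph{Uniform-PAC} if, with probability at least $1-\delta$, for all $\varepsilon>0$ the number of episodes with $\Delta^k>\varepsilon$ is polynomial in $1/\varepsilon$, $\ln(1/\delta)$ and the problem parameters.

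\begin{definition}[Total movement]
$\displaystyle \Mov=\sum_{k=1}^\infty\big\|w^{\pi^{k+1}}[P]-w^{\pi^k}[P]\big\|_1$.
\end{definition}

The $k$-th summand is the largest change in value, between two consecutive episodes, over all rewards with values in $[-1,1]$.

\section{The APE Algorithm}\label{sec:alg}

\APE{} has three components. Elimination produces shrinking sets $\Pi_t$ of good policies. A hierarchy of anchors follows these sets approximately along a short path. Rounding turns that path into one that lies exactly in the sets.

\paragraph{Binary Form and Parameters.}
We make the step part of the state and replace each action choice by $\lceil\log_2A\rceil$ binary choices through deterministic auxiliary states, repeating actions if $A$ is not a power of two. Markov policies of the new model map onto those of the old one with the same values. This map does not increase $\ell_1$ distances between occupancy measures.

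\emph{In this section, Theorem~\ref{thm:select} and Appendices~\ref{app:useful}--\ref{app:main}, $H$ denotes the new horizon.} The layered state set $\cS$ has $d\ge H$ elements, where $d$ is at most twice the original $XAH$. A policy is a vector $\pi\in[0,1]^{\cS}$ of probabilities of action $1$. We write $w(x)=w(x,0)+w(x,1)$ and $\pi_w(x)=w(x,1)/w(x)$, with $0/0=1/2$.

Let $\sz=2d(N+1)$, $\xi=\sz^{-c}$ and $\iota=\ln(\sz/\xi)$, where $c\ge 1$ is the absolute constant of Lemma~\ref{lem:orders}. For a sufficiently large absolute constant $C$, set
\[
L_0=\lceil C\iota\rceil,\quad J=\lceil C(N+1)\iota\rceil,\quad M=CHJ,\quad B=50L_0J^2,\quad \alpha=\frac1{8L_0JM},
\]
\[
\kappa_l=B^{-l},\qquad \rho_l=M\kappa_l,\qquad \sigma_l=\frac{\alpha\rho_l}{3J}.
\]
Let $L$ be the least integer with $8H\rho_L\le\xi$. Then $\ln(1/\kappa_L)=O(\iota+\ln C)$, so for large $C$,
\begin{equation}\label{eq:param}
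L\le L_0\qquad\text{and}\qquad 2^J>\kappa_L^{-4(N+2)}.
\end{equation}
Finally, put $\eta=\kappa_L^3$ and $\Lambda=1+\ln(1/\eta)$. These satisfy $1/\eta=\sz^{O(1)}$, $H\Lambda\eta\le\kappa_L$ and $2\eta\le\xi$.

\paragraph{Elimination.}
Let $\Gamma=1+H/\bgap$, and define the penalized value
\[
f_P(\pi)=V^\pi[P,r^0]-\Gamma\,\mathrm{vio}_P(\pi).
\]
Let $\widehat P$ be the empirical kernel, chosen arbitrarily at unvisited pairs. A state-action pair with $\nu\ge1$ visits has width $\beta=\min\{1,\sqrt{g(\nu)/\nu}\}$, where $g(\nu)=d+\ln(8d\nu^2/\delta)$. Unvisited pairs have width $1$. The uncertainty of a policy is $U(\pi)=V^\pi[\widehat P,\beta]$. Algorithm~\ref{alg:ape} uses the accuracies
\[
\zeta_t=\frac{2^{-t}\eta}{4d^8\ln(e/\delta)},\qquad \varepsilon_t=32H\Gamma\zeta_t .
\]
It only uses the \emph{law} $\mu_t$ of the randomized selection described below. The coins of that selection are never tossed and do not affect the data.

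\begin{algorithm}[t]
\caption{\APE}\label{alg:ape}
\begin{algorithmic}
\STATE Let $\pi^{\rm u}$ be uniform. Set $\Pi_{-1}=\{\pi^{\rm u}\}$, $\Pi_0=\Pi$, $j=0$, and let $\mu_{-1}=\mu_0$ be the point mass at $\pi^{\rm u}$.
\FOR{phase $t=-1,0,1,\dots$}
\WHILE{$\max_{\pi\in\Pi_t}U(\pi)>\zeta_{t+1}$}
\STATE Start round $j\leftarrow j+1$. Let $q_j=1/(Hj)^2$ and $\pi^{\rm e}\in\arg\max_{\Pi_t}U$.
\STATE Set $w=(1-q_j)\,\E_{\pi\sim\mu_t}w^\pi[\widehat P]+q_j\,w^{\pi^{\rm e}}[\widehat P]$.
\STATE Play $\pi_w$ until some visit count doubles or first becomes positive. Then update $\widehat P$ and $U$.
\ENDWHILE
\IF{$t\ge0$}
\STATE Set $P_{t+1}=\widehat P$ and $\Pi_{t+1}=\{\pi\in\Pi: f_{P_{t+1}}(\pi)\ge\max_{\Pi_t}f_{P_{t+1}}-\varepsilon_{t+1}\}$.
\STATE Let $\mu_{t+1}$ be the law of the policy $\pi_{t+1}$ selected by anchoring and rounding. (If the selection is undefined, which happens only on the failure event, use any law on $\Pi_{t+1}$.)
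\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Hierarchy of Anchors.}
Here ``time'' means the phase index $t\ge1$. We work in the fixed model $P_1$, with the compact convex sets
\[
\cK_t=\mathrm{conv}\{w^\pi[P_1]:\pi\in\Pi_t\}.
\]
For a policy $y$, let $D(w,y)=\sum_xw(x)|\pi_w(x)-y(x)|$. We maintain policies $y_1,\dots,y_L$, called anchors. They define objectives
\[
G_0(w)=-\sum_{x,a}w(x,a)\ln\frac{w(x,a)}{w(x)},\qquad G_l(w)=G_{l-1}(w)-\alpha D(w,y_l).
\]
Level $l$ chooses $y_l$ near the maximizer of $G_{l-1}$ over $\cK_t$ and changes it rarely.

Fix $G=G_{l-1}$. It has the form $G(w)=-\sum_xw(x)\psi_x(\pi_w(x))$, where
\[
\psi_x(p)=p\ln p+(1-p)\ln(1-p)+\alpha\textstyle\sum_{i<l}|p-y_i(x)|.
\]
Let $\psi_x^*(s)=\max_{p\in[0,1]}\{ps-\psi_x(p)\}$, with maximizer $p_x(s)$. A vector $s\in\R^{\cS}$ defines the reward $\ell_s(x,a)=\psi_x^*(s(x))-a\,s(x)$. Set
\begin{equation}\label{eq:dual}
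E_t=\max_{\cK_t}G,\qquad s_t\in\mathop{\arg\min}_{s\in[-\Lambda,\Lambda]^{\cS}}\ \max_{w\in\cK_t}\ip{\ell_s}{w},\qquad p_t(x)=p_x(s_t(x)).
\end{equation}
Time is divided into windows in which $E_t$ falls by at most $\kappa_l$. In a window starting at $t_0$, a vector $s$ defines the candidate anchor $y[s]$. Its coordinate $y[s](x)$ is the projection of $p_x(s(x))$ onto the interval with center $p_{t_0}(x)$ and radius $\underline{p_{t_0}(x)}$. A candidate $y$ has score
\[
e_t(y)=\max_{w\in\cK_t}\{G(w)-\alpha D(w,y)\}.
\]
Algorithm~\ref{alg:level} gives the procedure. A \emph{run} of level $l$ is a maximal interval inside one of its blocks on which $y_l$ is constant. Level $0$ has a single run, consisting of all times. The output of the hierarchy is the deterministic path $v_t=\E\,w^{y_L}[P_1]$.

\begin{algorithm}[t]
\caption{Level $l$ (started afresh in each run of level $l-1$)}\label{alg:level}
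\begin{algorithmic}
\FOR{each time $t$ of the run}
\STATE Compute $E_t$ and $s_t$ by \eqref{eq:dual}.
\STATE If $t$ is the first time, or $E_{t_0}-E_t>\kappa_l$, open a \emph{window}: set $t_0=t$ and empty the list $\mathcal L$.
\STATE Let $Y=\{y[s]: s\text{ is a combination of }\mathcal L\text{ with coefficients in }\{-1,0,1\}\}$.
\STATE If $\max_Ye_t<E_t-\alpha\rho_l$, append $s_t$ to $\mathcal L$ and recompute $Y$.
\STATE Let $\gamma_t(y)=\big(\exp((e_t(y)-\phi_t)/\sigma_l)-1/|Y|\big)_+$, with $\phi_t$ chosen so that $\sum_{y\in Y}\gamma_t(y)=1$.
\STATE If a window was opened or $\mathcal L$ grew, start a \emph{block} and draw $y_l\sim\gamma_t$. Otherwise update $y_l$ by a maximal coupling of $\gamma_{t-1}$ and $\gamma_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Rounding.}
The point $v_t$ is only $\xi$-close to $\cK_t$. Correcting it separately at every time could cost infinite movement. We therefore predict which nearby policies will survive longest.

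Divide $[0,1]^{\cS}$ into closed cubes, called cells, of side $\theta=1/\lceil32d^4/\xi\rceil$. A cube is \emph{alive} at time $t$ if it meets $\Pi_t$. Each kernel $P'$ ranks the cells $Q$ by $\max_Qf_{P'}$, with ties allowed. Let $\cO$ be the set of rankings obtained in this way. A ranking is \emph{refuted} at time $t\ge 2$ if it has $Q\succeq Q'$ with $Q'$ alive at $t$ and $Q$ dead at $t-1$. We maintain four objects.
\begin{enumerate}
\item A center $u$, initially $v_1$, which is reset to $v_t$ whenever $\|v_t-u\|_1>\xi$.
\item A ranking: the first one never refuted so far, in a uniformly random ordering of $\cO$.
\item A cell. It is chosen again when the center or ranking changes, or when it dies. We choose a highest-ranked alive cell among those containing a policy with $\|w^\pi[P_1]-u\|_1\le3\xi$.
\item A nested sequence of cubes inside the cell. Whenever a cube is chosen, we cut each side into $16d^2$ equal parts, order the subcubes at random, and hold the first alive one.
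\end{enumerate}
The selected policy $\pi_t$ is the intersection point of the nested cubes.

\section{Movement and Uniform-PAC Analysis}

The main result is stated for the original parameters $X,A,H$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $\delta\in(0,1)$, the following hold for \APE{} with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For all $k$, $\Delta^k\le C_1\ln^3(2k)/\sqrt k$, where $C_1$ is polynomial in $X,A,H,N,1/\bgap$ and $\ln(1/\delta)$.
\item[(b)] $\Mov=O\big(H^3(N+1)^5\ln^{11}(2XAH(N+1))\big)$.
\end{enumerate}
\end{theorem}

The exponent in (a) is optimal already for bandits \citep{liu}. Let $\overline{\Mov}$ denote the bound in (b).

\begin{corollary}
On the same event:
\begin{enumerate}
\item For all $\varepsilon$, at most $\tO(C_1^2\varepsilon^{-2})$ episodes have $\Delta^k>\varepsilon$. Also $\sum_{k\le K}\Delta^k=\tO(C_1\sqrt K)$ for all $K$.
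\item The occupancy measures converge to that of a single optimal policy, and $\pi^k$ converges at every step and state that this policy reaches.
\item For every reward $g$ with $|g|\le1$, the sequence $V^{\pi^k}[P,g]$ has total variation at most $\overline{\Mov}$.
\end{enumerate}
\end{corollary}
The first claim follows from (a) and the third from (b). For the second, a path of finite length converges, and its limit is feasible and optimal by (a).

The proof of Theorem~\ref{thm:main}, in Appendix~\ref{app:main}, reduces learning to a geometric problem.

\begin{definition}\label{def:adm}
Let $\Pi_0=\Pi$. A sequence of nonempty sets and kernels $(\Pi_t,P_t)_{t\ge1}$ is \emph{admissible} for $P$ if, for all $t\ge1$:
\begin{enumerate}
\item[(A1)] $\Pi_t=\{\pi:(V^\pi[P_t,r^n])_{n=0}^N\in Z_t\}$ for a closed convex set $Z_t\subseteq\R^{N+1}$;
\item[(A2)] $\|w^\pi[P_t]-w^\pi[P]\|_1\le\eta/2$ for all $\pi\in\Pi_{t-1}$;
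\item[(A3)] $\Pi_t\subseteq\{\pi:f_P(\pi)\ge c_t\}\subseteq\Pi_{t-1}$ for some number $c_t$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:select}
For every fixed admissible sequence, anchoring and rounding select $\pi_t\in\Pi_t$ online, with
\[
\E\sum_{t\ge1}\|w^{\pi_{t+1}}[P]-w^{\pi_t}[P]\|_1=O\big(H^3(N+1)^5\ln^8\sz\big).
\]
\end{theorem}

The proof occupies Appendices~\ref{app:anchor} and~\ref{app:round}. Its main step explains why the number of states enters only through logarithms. By (A1), whenever $\Pi_t$ contains a policy, it contains all policies with the same $N+1$ values. Linear programming duality then shows that, while the best objective value falls by $\kappa$, the vectors $s_t$ stay within $O(H\kappa)$ of a subspace of dimension $N+2$. The subspace is not known in advance, but at most $J$ observations suffice to approximate all these vectors.

It is essential that this error is linear in $\kappa$. Strong concavity alone gives an error of order $\sqrt\kappa$, whose sum over $1/\kappa$ windows diverges as $\kappa\to0$.

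\section{Lower Bounds}

A polynomial dependence on $N$ and $H$ is necessary even if no learning rate is required.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $H\ge4$. There is a family of CMDPs with $A=2$, $X=O(N^2)$ and $\bgap\ge1$, differing only in their kernels, with the following property. If an algorithm has $\Delta^k\to0$ with probability at least $0.95$ on every member, then on some member
\[
\Pr\big(\Mov\ge H\sqrt N/120\big)\ge1/4 .
\]
\end{theorem}

Next, consider the regularized Lagrangian of \citet{ding} and \citet{kitamura}. Let $\mathrm{Ent}(\pi)$ be the expected sum of the action entropies along a trajectory. After minimizing over the multipliers, its saddle-point policy is
\begin{equation}\label{eq:reg}
\pi^\star_\tau\in\mathop{\arg\max}_\pi\Big\{V^\pi[P,r^0]+\tau\,\mathrm{Ent}(\pi)-\frac1{2\tau}\sum_n(b^n-V^\pi[P,r^n])_+^2\Big\}.
\end{equation}

\begin{proposition}\label{prop:path}
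For every even $A$, there is a CMDP with $X=7$, $H=3$, $N=2$ and $\bgap\ge1$ on which the curve $\tau\mapsto w^{\pi^\star_\tau}[P]$, $\tau\in(0,1]$, has $\ell_1$ length at least $\sqrt A/20$.
\end{proposition}

Both proofs are in Appendix~\ref{app:lower}.

\section{Conclusion}

A CMDP can be learned at the optimal rate in $k$ while its occupancy measure travels a bounded total distance. The best possible bound is polynomial in the horizon and the number of constraints, and at most polylogarithmic in the numbers of states and actions.

\paragraph{Limitation and Future Work.}
We have not determined the exponents: the bounds are $H\sqrt N$ and $H^3(N+1)^5$, up to logarithms. \APE{} is not a policy gradient method, and it manipulates exponentially large sets. Whether polynomial time suffices for a comparable movement bound is open. We have not optimized $C_1$, and \APE{} may violate the constraints while learning. Finally, our hard instances have widely separated scales, so their movement accumulates over very long times.

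\appendix

\section{Related Work}

\paragraph{Convergence in CMDPs.}
\citet{moskovitz}, \citet{ding} and \citet{lu} study last-iterate convergence as an optimization problem. With exploration, \citet{muller} and \citet{kitamura} use regularization to obtain guarantees without error cancellation. \citet{zuo} add constant strong violation, and \citet{tran} guarantee the final policy in structured models. \citet{liu} bound the error of every episode in unconstrained problems by policy elimination. Our elimination step combines that idea with uncertainty-maximizing exploration \citep{kaufmann}.

\paragraph{Switching and Movement Costs.}
Low-switching reinforcement learning counts policy changes, with bounds that grow like $\ln K$ or $\ln\ln K$ and polynomially in $XA$ \citep{bai,qiao}. Nested convex bodies can be followed along a path of finite length \citep{bansal}, but a polynomial dependence on the dimension is necessary for general bodies \citep{bubeck}. The orthogonal cuts in Theorem~\ref{thm:lower} are adapted from lower bounds for that problem. \citet{bhatt} obtain logarithmic competitive ratios for packing and covering constraints by allowing a fixed relative violation. Our setting includes flow equalities, and the violation must tend to zero. Proposition~\ref{prop:path} is inspired by examples of Tikhonov paths of infinite length, which go back to Torralba; see \citet{bolte}.

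\paragraph{Borrowed Tools.}
The weights in Algorithm~\ref{alg:level} come from the shifted entropy of \citet{buchbinder}, used with lazy resampling as in \citet{geulen}. Lemma~\ref{lem:priority} is the marking argument of \citet{fiat}. Lemma~\ref{lem:list} is in the spirit of eluder dimension \citep{russo}, and Lemma~\ref{lem:orders} follows the counting method of \citet{goldberg}.

\section{Useful Lemmas}\label{app:useful}

Coupling two policies until their first different action gives, for $w\in W[P']$,
\begin{equation}\label{eq:couple}
\|w-w^y[P']\|_1\le2H\,D(w,y)\le2H^2\|\pi_w-y\|_\infty .
\end{equation}
We also use that squared Hellinger distance $\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$ is at most KL divergence, and that
\begin{equation}\label{eq:hell}
(u-2v)_+\le2(\sqrt u-\sqrt v)^2\qquad(u,v\ge0).
\end{equation}

\begin{lemma}\label{lem:priority}
Suppose $m$ objects are deleted at times fixed in advance, and we always hold the first survivor in a uniformly random ordering. The expected number of objects ever held is at most $1+\ln m$.
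\end{lemma}
\begin{proof}
Sort by lifetime, breaking ties arbitrarily. The $i$-th longest-lived object is held only if it precedes the $i-1$ longer-lived ones, which has probability $1/i$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $|Y|\le3^J$, and let each score $e_t(y)$ be nonincreasing on $t\in[t',t'']$. Generate a random element of $Y$ as in one block of Algorithm~\ref{alg:level}, with parameter $\sigma$. Put
\[
\Omega=\max_Ye_{t'}-\max_Ye_{t''}+3J\sigma .
\]
\begin{enumerate}
\item[(i)] The element held at time $t$ has score at least $\max_Ye_t-3J\sigma$.
\item[(ii)] The expected number of changes is at most $2\Omega/\sigma$.
\item[(iii)] The expected total decrease of the held score, over steps without a change, is at most $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_t(y)=\exp((e_t(y)-\phi_t)/\sigma)$. Its maximum lies in $(1/|Y|,2]$, so
\[
\max_Ye_t-\sigma\ln2\le\phi_t\le\max_Ye_t+\sigma\ln|Y|.
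\]
An element of positive weight has $e_t(y)>\phi_t-\sigma\ln|Y|$. This proves (i).

The normalizer $\phi_t$ is nonincreasing, and $a_t\ge a_{t+1}e^{-(\phi_t-\phi_{t+1})/\sigma}$. The sum of $a_{t+1}$ over the support of $\gamma_{t+1}$ is at most $2$. Hence $\sum_y(\gamma_{t+1}(y)-\gamma_t(y))_+\le2(\phi_t-\phi_{t+1})/\sigma$. Summing over $t$ proves (ii).

By the first-order conditions, $\gamma_t$ maximizes $\ip{\gamma}{e_t}-\sigma R(\gamma)$ over distributions, where $R(\gamma)=\sum_y(\gamma(y)+1/|Y|)\ln(\gamma(y)+1/|Y|)$. Call the maximum $\Psi_t$. Then $\Psi_t-\Psi_{t+1}\ge\ip{\gamma_{t+1}}{e_t-e_{t+1}}$, which bounds the expected decrease in (iii) at that step. The range of $R$ has length at most $2\ln|Y|\le3J$, so $\Psi_{t'}-\Psi_{t''}\le\Omega$.
\end{proof}

\begin{lemma}\label{lem:orders}
There is an absolute constant $c$ such that $\ln|\cO|\le\sz^{c-1}\ln(1/\theta)$ for every grid of side $\theta\le1/2$.
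\end{lemma}
\begin{proof}
We use two published bounds.
\begin{itemize}
\item A formula over the reals with two quantifier blocks, $v$ variables in total, and $m$ polynomials of degree at most $e\ge2$ has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(me)^{v^{O(1)}}$ \citep{basu}.
\item A family of $m$ polynomials of degree at most $e$ in $v$ variables takes at most $(O(me))^v$ sign vectors \citep{warren,goldberg}.
\end{itemize}
The function $f_{P'}(\pi)$ is a minimum of $N+1$ polynomials of degree at most $2H$ in $(P',\pi)$. The relation $Q\succeq Q'$ is the formula
\[
\exists\pi\in Q\ \ \forall\pi'\in Q':\quad f_{P'}(\pi)\ge f_{P'}(\pi').
\]
It is therefore determined by the signs of $\exp(\sz^{O(1)})$ polynomials, of degree $\exp(\sz^{O(1)})$, in the at most $2d^2$ entries of $P'$. Apply the second bound to the union of these families over the $\theta^{-2d}$ pairs of cells.
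\end{proof}

\section{Analysis of the Anchors}\label{app:anchor}

Fix an admissible sequence. We prove all bounds for an arbitrary finite prefix, so they also hold for the whole sequence. The sets $\cK_t$ are nested by (A3). Moreover, for each $w\in\cK_t$ there is $\pi\in\Pi_t$ with
\begin{equation}\label{eq:markov}
\|w^\pi[P_t]-w\|_1\le\eta,\qquad \|w^\pi[P_1]-w\|_1\le2\eta .
\end{equation}
Indeed, write $w$ as a mixture of occupancies of policies in $\Pi_t$, and let $\pi$ have the occupancy of the same mixture under $P_t$. Then $\pi\in\Pi_t$ by (A1), and (A2) gives both bounds.

\subsection{The Dual Vectors}
Fix a run of level $l-1$, its objective $G$, and $\kappa=\kappa_l$. Define the Fenchel gap
\[
F_x(p,s)=\psi_x(p)+\psi_x^*(s)-ps .
\]
The function $\psi_x$ is the negative binary entropy plus a convex $1$-Lipschitz function, because $\alpha L\le1$. Consequently $F_x(p,s)\ge\kl(p,p_x(s))$, and the log-odds of $p_x(s)$ are a nondecreasing $1$-Lipschitz function of $s$. For any occupancy measure,
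\begin{equation}\label{eq:fenchel}
\ip{\ell_s}{w}-G(w)=\sum_xw(x)F_x(\pi_w(x),s(x)).
\end{equation}

\begin{lemma}\label{lem:dual}
We have $\max_{\cK_t}\ip{\ell_{s_t}}{w}\le E_t+H\eta$ and $\|\ell_{s_t}\|_\infty\le2\Lambda$. For occupancy measures $w,w'$ of any two kernels, $|G(w)-G(w')|\le2\Lambda\|w-w'\|_1+H\eta$.
\end{lemma}
\begin{proof}
We first show that $\min_{|s|\le\Lambda}F_x(p,s)\le\eta$. The minimum is zero when $p\in[p_x(-\Lambda),p_x(\Lambda)]$. For smaller $p$, the bound $\psi_x'(u)\ge\ln u-1$ gives
\[
F_x(p,-\Lambda)=\int_p^{p_x(-\Lambda)}(-\Lambda-\psi_x'(u))\,du\le\int_0^\eta\ln(\eta/u)\,du=\eta .
\]
The case of larger $p$ is symmetric. By \eqref{eq:fenchel},
\[
G(w)\le\min_{s\in[-\Lambda,\Lambda]^{\cS}}\ip{\ell_s}{w}\le G(w)+H\eta .
\]
The pairing is convex in $s$ and linear in $w$, so the minimax theorem gives the first claim. Since $|\psi_x|\le1$, we have $|\ell_s|\le\Lambda+1$ on this box. The remaining claims follow.
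\end{proof}

\subsection{Low Dimension within a Window}

Let $w_t$ be a maximizer of $G$ over $\cK_t$.

\begin{lemma}\label{lem:window}
For each window $[t_0,t_1]$, there are a seminorm $\|\cdot\|$ on $\R^{\cS}$ and a subspace $\mathcal V$ of dimension at most $N+2$ such that, for an absolute constant $C_0\ge1$ and all $t\in[t_0,t_1]$:
\begin{enumerate}
\item[(i)] $\|s_t\|\le H\Lambda$, and $s_t$ is within distance $C_0H\kappa$ of $\mathcal V$;
\item[(ii)] $D(w_t,y[s])\le C_0(\|s_t-s\|+H\kappa)$ for every $s\in\R^{\cS}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply \eqref{eq:markov} to $w_{t_1}$ to obtain $\pi\in\Pi_{t_1}$. Put $P'=P_{t_1}$, $w'=w^\pi[P']$ and $\bar w=w^\pi[P_1]$. Define
\[
\|s\|=\sum_xw'(x)\,\underline{\pi(x)}\,|s(x)| .
\]
Clearly $\|s_t\|\le H\Lambda$. Abbreviate $\ell_t=\ell_{s_t}$ and $F_t(x)=F_x(\pi(x),s_t(x))$.

We have $E_{t_0}-E_{t_1}\le\kappa$ and $H\Lambda\eta\le\kappa$. Thus Lemma~\ref{lem:dual}, (A2) and $\Pi_{t_1}\subseteq\Pi_t$ give
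\begin{equation}\label{eq:near}
\min\{G(w'),G(\bar w)\}\ge E_{t_0}-O(\kappa),\qquad
\max_{\pi'\in\Pi_{t_1}}\ \max_{P''\in\{P',P_1\}}V^{\pi'}[P'',\ell_t]\le E_{t_0}+O(\kappa).
\end{equation}
By \eqref{eq:fenchel}, it follows that
\begin{equation}\label{eq:smallF}
\sum_xw'(x)F_t(x)=O(\kappa),\qquad \sum_x\bar w(x)F_t(x)=O(\kappa).
\end{equation}

\emph{Proof of (i).} Consider the linear program that maximizes $\ip{\ell_t}{w-w'}$ over $w\in W[P']$, subject to $\ip{r^n}{w-w'}=0$ for $n=0,\dots,N$. By (A1), each feasible point comes from a policy in $\Pi_{t_1}$. Since $\ip{\ell_t}{w'}\ge G(w')$, the optimal value is $O(\kappa)$ by \eqref{eq:near}. Linear programming duality gives $\lambda_t\in\R^{N+1}$ such that $\pi$ is $O(\kappa)$-optimal, among \emph{all} policies in $P'$, for the reward
\[
g_t=\ell_t+\textstyle\sum_{n=0}^N\lambda_t^nr^n .
\]
We will not need a bound on $\lambda_t$.

For a reward $g$, let $V_g$ and $Q_g$ be the value functions of $\pi$ in $P'$, and let $\partial g(x)=Q_g(x,1)-Q_g(x,0)$. The map $\partial$ is linear. Making $\pi$ greedy in one layer improves its value by at least the sum of $w'(x)\underline{\pi(x)}|\partial g(x)|$ over that layer. Summing over layers gives $\|\partial g_t\|=O(H\kappa)$.

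The mean of $\ell_t(x,\cdot)$ under $\pi$ is $g^\circ(x)+F_t(x)$, where $g^\circ(x)=-\psi_x(\pi(x))$ does not depend on $t$. Regarding $g^\circ$ and $F_t$ as state rewards, we get
\[
\partial\ell_t=-s_t+\partial g^\circ+\partial F_t .
\]
Because $F_t\ge0$,
\[
\|\partial F_t\|\le\sum_{x,a}w'(x,a)(P'V_{F_t})(x,a)\le H\sum_xw'(x)F_t(x)=O(H\kappa).
\]
Therefore $s_t$ is within $O(H\kappa)$ of $\mathcal V=\mathrm{span}\{\partial g^\circ,\partial r^0,\dots,\partial r^N\}$.

\emph{Proof of (ii).} We claim that at every state, with the argument $x$ suppressed,
\begin{equation}\label{eq:point}
|p_t-y[s]|\le4\underline\pi\min\{1,|s_t-s|\}+4F_t+8F_{t_0}.
\end{equation}
By symmetry assume $p_{t_0}\le1/2$, so that the projection is onto $[0,2p_{t_0}]$. By \eqref{eq:hell} and the Hellinger triangle inequality through $\pi$, projecting $p_t$ changes it by at most $4F_t+4F_{t_0}$.

The map $s\mapsto\min\{p_x(s),2p_{t_0}\}$ takes values in $[0,2p_{t_0}]$. It is $2p_{t_0}$-Lipschitz, since the log-odds are $1$-Lipschitz. The two projected values therefore differ by at most $2p_{t_0}\min\{1,|s_t-s|\}$. Applying \eqref{eq:hell} to both actions gives $p_{t_0}\le2\underline\pi+2F_{t_0}$. This proves \eqref{eq:point}.

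Sum \eqref{eq:point} against $\bar w$. By \eqref{eq:smallF} and $\|\bar w-w'\|_1\le\eta$,
\begin{equation}\label{eq:barw}
\sum_x\bar w(x)|p_t(x)-y[s](x)|\le4\|s_t-s\|+O(\kappa).
\end{equation}
It remains to replace $\bar w$ by $w_t$, and $p_t$ by $\pi_{w_t}$. Lemma~\ref{lem:dual} and \eqref{eq:fenchel} give
\[
\sum_xw_t(x)\,\kl(\pi_{w_t}(x),p_t(x))\le H\eta .
\]
By Pinsker's inequality and Cauchy--Schwarz, $D(w_t,p_t)\le H\sqrt\eta\le H\kappa$.

By the chain rule, the trajectory laws of $\pi_{w_t}$ and $\pi$ in $P_1$ both have KL divergence $O(\kappa)$ from that of $p_t$. Their squared Hellinger distance is thus $O(\kappa)$. The same holds for their state marginals in each layer, so \eqref{eq:hell} gives $\sum_x(w_t(x)-2\bar w(x))_+=O(H\kappa)$. Combining these two estimates with \eqref{eq:barw} proves (ii).
\end{proof}

\begin{lemma}\label{lem:list}
In every window, $\mathcal L$ has fewer than $J$ elements. After the update at each time, $\max_Ye_t\ge E_t-\alpha\rho_l$.
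\end{lemma}
\begin{proof}
We have $e_t(y)\ge E_t-\alpha D(w_t,y)$. Put $\epsilon=C_0H\kappa$ and take $C\ge3C_0^2$. Then Lemma~\ref{lem:window}(ii) shows that
\begin{equation}\label{eq:test}
\|s_t-s\|\le(J+1)\epsilon\quad\Longrightarrow\quad e_t(y[s])\ge E_t-\alpha\rho_l .
\end{equation}
Taking $s=s_t$ proves the second claim.

Suppose that $J$ vectors are appended in one window. Approximate each within $\epsilon$ by a vector in $\mathcal V$. The $2^J$ subset sums of the approximations lie in a ball of radius $J(H\Lambda+\epsilon)$. By the volume bound, an $\epsilon$-separated subset of this ball has at most
\[
\big(1+2J(H\Lambda+\epsilon)/\epsilon\big)^{N+2}\le(5J\Lambda/\kappa_L)^{N+2}\le\kappa_L^{-4(N+2)}
\]
points. By \eqref{eq:param}, two different subsets have sums within distance $\epsilon$.

Hence a nontrivial $\{-1,0,1\}$-combination of the appended vectors has seminorm at most $(J+1)\epsilon$. The last vector with a nonzero coefficient is then within $(J+1)\epsilon$ of such a combination of earlier vectors. By \eqref{eq:test}, it would not have been appended.
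\end{proof}

\subsection{Summing over Levels}

\begin{lemma}\label{lem:approx}
Each $v_t$ is within $\ell_1$ distance $\xi$ of $\cK_t$, and
\[
\sum_t\|v_{t+1}-v_t\|_1\le\mathcal M:=64LH^2MB^2=O\big(H^3(N+1)^5\iota^8\big).
\]
\end{lemma}
\begin{proof}
\emph{Number of runs.} The \emph{drop} of a level-$l$ run is the decrease of $\max_{\cK_t}G_l$ from its first time to its last. Let $R_l$ be the expected number of level-$l$ runs, $S_l$ their expected total drop, and $T_l$ the expected number of level-$l$ blocks. We have $R_0=1$ and $S_0\le H$.

A level-$(l-1)$ run with drop $a$ contains at most $1+a/\kappa_l$ windows. By Lemma~\ref{lem:list}, each window contains at most $J$ blocks. In each block, Lemma~\ref{lem:weights} applies with $\Omega$ at most the decrease of $E_t$ plus $2\alpha\rho_l$. The blocks are determined by the coins of the levels before $l$, so we may condition on those coins. This gives
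\[
T_l\le J\Big(R_{l-1}+\frac{S_{l-1}}{\kappa_l}\Big),\qquad
S_l\le S_{l-1}+2\alpha\rho_lT_l,\qquad
R_l\le T_l+\frac{2(S_{l-1}+2\alpha\rho_lT_l)}{\sigma_l}.
\]
We show by induction that $S_l\le H(1+l/L_0)$ and $R_l\le2HB^{l+1}$. The bounds for $l-1$ give $T_l\le4JHB^l$, and hence $2\alpha\rho_lT_l\le H/L_0$. This proves the bound on $S_l$. Since $1/\sigma_l=24L_0J^2B^l$,
\[
R_l\le4JHB^l+96HL_0J^2B^l\le2HB^{l+1}.
\]

\emph{Distance between anchors.} Fix $t$. Write $E^{(l)}=\max_{\cK_t}G_l$, and let $w$ maximize $G_L$ over $\cK_t$. Lemmas~\ref{lem:weights}(i) and~\ref{lem:list} give $E^{(l)}\ge E^{(l-1)}-2\alpha\rho_l$. Therefore
\[
E^{(l-1)}-4\alpha\rho_l\le G_L(w)\le E^{(l-1)}-\alpha D(w,y_l).
\]
So $D(w,y_l)\le4\rho_l$, and \eqref{eq:couple} gives $\|w-w^{y_l}[P_1]\|_1\le8H\rho_l$ for every $l$. Taking $l=L$ and averaging proves the first claim, because $\cK_t$ is convex.

\emph{Length.} Consider a step at which $l$ is the first level to start a new run. If $l\ge2$, then $y_{l-1}$ is unchanged. Both before and after the step, $w^{y_L}[P_1]$ is within $16H\rho_{l-1}$ of $w^{y_{l-1}}[P_1]$, so it moves by at most $32H\rho_{l-1}$. For $l=1$ this bound is trivial. By Jensen's inequality, the length of $(v_t)$ is at most
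\[
\sum_{l=1}^LR_l\cdot32H\rho_{l-1}\le64LH^2MB^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:select}}\label{app:round}

\paragraph{The rule is well defined.}
By Lemma~\ref{lem:approx} and \eqref{eq:markov}, some $\pi\in\Pi_t$ has $\|w^\pi[P_1]-u\|_1\le3\xi$. So an eligible alive cell exists at every time. By (A3), the ranking induced by $P$ is never refuted. Every alive cube has an alive subcube, and $\Pi_t$ is closed, so $\pi_t\in\Pi_t$.

\paragraph{Number of cells.}
The center is reset at most $\mathcal M/\xi$ times and travels at most $\mathcal M$. By Lemma~\ref{lem:priority}, the ranking changes at most $\ln|\cO|$ times in expectation.

Consider an interval on which the center and ranking are constant. Suppose its first cell $Q$ is first dead at time $t$. If $t+1$ also belonged to the interval, some eligible cell $Q'$ would be alive at $t+1$. This cell was alive when $Q$ was chosen, so $Q\succeq Q'$. The ranking would then be refuted at $t+1$, a contradiction. Each interval thus uses at most two cells. The expected number of cell choices is at most
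\[
2\big(1+\mathcal M/\xi+\ln|\cO|\big).
\]

\paragraph{Movement inside a cell.}
Let $m=16d^2$. For each chosen cube, Lemma~\ref{lem:priority} bounds the expected number of subcubes held by $1+d\ln m\le m/2$. So at most $(m/2)^i$ cubes of depth $i$ are held in expectation. A change at depth $i$ within the same parent moves the policy by at most $\theta m^{1-i}$ in the maximum norm. Summing over $i\ge1$ gives at most $m\theta$. By \eqref{eq:couple}, the expected movement of the occupancy measure is at most $2H^2m\theta\le\xi$ per cell choice.

\paragraph{Total.}
Every policy in the current cell satisfies $\|w^\pi[P]-u\|_1\le3\xi+2H^2\theta+\eta\le5\xi$. A new cell choice therefore costs at most $10\xi$ plus the movement of the center. The expected total movement is at most
\[
\mathcal M+22\xi\big(1+\mathcal M/\xi+\ln|\cO|\big)=O(\mathcal M),
\]
because $\xi\ln|\cO|\le\ln(1/\theta)/\sz=O(1)$ by Lemma~\ref{lem:orders}. \qed

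\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Failure Events and Their Probabilities}
Let $\bar U(\pi)=V^\pi[P,\beta]$. In each episode, $\beta$ denotes the widths frozen at the start of its round. The good event consists of two statements.
\begin{enumerate}
\item Each empirical transition row is always within total variation distance $\beta$ of the true row.
\item For every $k$, the sum $\sum_{i\le k}\bar U(\pi^i)$ exceeds the total width of the pairs visited in those episodes by at most $H\sqrt{k\,g(k)}$.
\end{enumerate}
The first fails with probability at most $\delta/2$, by Hoeffding's inequality and a union bound over pairs, sample sizes and sets of next states. The second fails with probability at most $\delta/2$, by Azuma's inequality and a union bound over $k$. From now on, assume that both hold.

Coupling the two kernels gives
\begin{equation}\label{eq:sim}
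\|w^\pi[\widehat P]-w^\pi[P]\|_1\le2H\min\{U(\pi),\bar U(\pi)\}.
\end{equation}
Since $\beta\in[0,1]$, it also gives $|U-\bar U|\le H\min\{U,\bar U\}$. Thus $U$ and $\bar U$ are within a factor $2H$ of each other. The widths only decrease, so $\bar U$ only decreases. Hence, once $U(\pi)\le\zeta$, we have $U(\pi)\le4H^2\zeta$ at all later times.

\subsection{Admissibility}
Let $\gap(\pi)=V^\star-f_P(\pi)$. If $\pi$ has violation $v$, mixing it with the Slater policy with weight $v/(v+\bgap)$ makes it feasible. So $V^\star\ge V^\pi[P,r^0]-Hv/\bgap$. It follows that $\min\gap=0$ and $\Delta^k\le\gap(\pi^k)$. As a function of the occupancy measure, $\gap$ is convex and $2\Gamma$-Lipschitz in $\ell_1$.

\begin{lemma}\label{lem:adm}
The sequence $(\Pi_t,P_t)$ is admissible, and $\gap\le5\varepsilon_t/4$ on $\Pi_t$ for $t\ge1$.
\end{lemma}
\begin{proof}
Property (A1) holds by construction. The stopping rule and \eqref{eq:sim} give (A2), and also
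\[
|f_{P_t}-f_P|\le\varepsilon_t/8\quad\text{on }\Pi_{t-1}.
\]
Let $I_t=\{\pi:\gap(\pi)\le5\varepsilon_t/8\}$. We first show by induction that $I_t$ lies in the interior of $\Pi_t$ relative to $\Pi$. This is trivial for $t=0$. If it holds for $t$, then $\Pi_t$ contains an optimal policy. The threshold defining $\Pi_{t+1}$ is therefore within $\varepsilon_{t+1}/8$ of $V^\star-\varepsilon_{t+1}$. On $I_{t+1}\subseteq\Pi_t$ we have $f_{P_{t+1}}\ge V^\star-3\varepsilon_{t+1}/4$, which is strictly above the threshold. This completes the induction.

The same estimates show that $\Pi_{t+1}\cap\Pi_t\subseteq I_t$. So this intersection is nonempty, closed and open in $\Pi_{t+1}$.

Finally, $\Pi_{t+1}$ is connected. It is the preimage of a compact convex subset of $W[P_{t+1}]$ under the occupancy map. That map is a continuous surjection between compact sets, and its fibers are boxes, since only the actions at unreached states are free. Hence $\Pi_{t+1}\subseteq I_t\subseteq\Pi_t$, which proves (A3) and the bound on $\gap$.
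\end{proof}

\subsection{Length of the Phases}
Suppose episode $k$ lies in round $j$ and phase $t$. Each completed round doubles or initializes a count, so $j\le1+2d(1+\log_2k)$.

At the $i$-th visit to a pair, its frozen width is at most $\sqrt{2g(k)/i}$. By Cauchy--Schwarz and the good event, $\sum_{i\le k}\bar U(\pi^i)\le5d\sqrt{k\,g(k)}$. On the other hand, the exploration weight ensures $U(\pi^i)\ge q_j\zeta_{t+1}$ in every episode $i\le k$. Therefore
\begin{equation}\label{eq:length}
\zeta_{t+1}\le10\,dH^3j^2\sqrt{g(k)/k}.
\end{equation}
For $t\ge0$ this implies $k\le\zeta_t^{-O(1)}$. So phase $t$ has $O(d\ln(1/\zeta_t))$ rounds.

\subsection{Error and Movement}
Fix round $j$ of a phase $t\ge0$. Let $\widetilde\pi$ be the policy played, and define
\[
\bar w_t=\E_{\pi\sim\mu_t}w^\pi[P],\qquad w^{\rm mix}=(1-q_j)\bar w_t+q_jw^{\pi^{\rm e}}[P].
\]
The uncertainty of $\widetilde\pi$ is the average uncertainty of its components. Applying \eqref{eq:sim} to $\widetilde\pi$ and to each component gives
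\begin{equation}\label{eq:mix}
\|w^{\widetilde\pi}[P]-w^{\rm mix}\|_1\le4H\,U(\widetilde\pi).
\end{equation}
For $t\ge1$, all components lie in $\Pi_t\subseteq\Pi_{t-1}$, so $U(\widetilde\pi)\le4H^2\zeta_t$. For $t=0$, the stopping rule of phase $-1$ gives $U(\widetilde\pi)\le4H^2\zeta_0+Hq_j$.

\paragraph{Part (a).}
For $t\ge1$, Lemma~\ref{lem:adm} and \eqref{eq:mix} give $\Delta^k=O(H^3\Gamma\zeta_t)$. For $t\le0$, we have $\Delta^k\le H\le H\zeta_t/\zeta_0$. Since $1/\zeta_0$ is polynomial in $d$, $N$ and $\ln(1/\delta)$, part (a) follows from \eqref{eq:length}.

\paragraph{Part (b).}
Phase $-1$ plays only $\pi^{\rm u}$, whose occupancy measure is $\bar w_0$. In each later round, \eqref{eq:mix} gives
\[
\|w^{\widetilde\pi}[P]-\bar w_t\|_1\le6H^2q_j+16H^3\zeta_t .
\]
The sum of these distances over all rounds is at most
\[
\sum_j6j^{-2}+O\Big(\sum_{t\ge0}dH^3\zeta_t\ln(1/\zeta_t)\Big)=O\big(1+d^4\sqrt{\zeta_0}\big)=O(1).
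\]
The policy is constant within each round. Hence
\[
\Mov\le O(1)+2H+\sum_{t\ge1}\|\bar w_{t+1}-\bar w_t\|_1 .
\]
The laws $\mu_t$ are deterministic functions of the realized admissible sequence. We may therefore apply Theorem~\ref{thm:select} to that sequence. By Jensen's inequality, the last sum is $O(H^3(N+1)^5\ln^8\sz)$. Substituting the horizon and size of the binary form proves (b). \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $m=\lfloor N/2\rfloor$, $\vartheta=1/\sqrt{3m}$ and $H_0=H-3$. There is a matrix $S\in\{\pm1\}^{m\times X_0}$, with $X_0=O(m^2)$, whose uniformly random column has four-wise independent uniform entries \citep{alon}.

For $\lambda\in\R^m$, let $Z$ be the inner product of $\lambda$ with a random column. Then $\E Z^2=\|\lambda\|_2^2$ and $\E Z^4\le3\|\lambda\|_2^4$. H\"older's inequality gives $\E|Z|\ge\|\lambda\|_2/\sqrt3$. Since $\E|Z|$ is the support function of $\{Sy/X_0:\|y\|_\infty\le1\}$, we conclude:
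\begin{equation}\label{eq:cube}
\text{for every }u\in\{\pm1\}^m\text{ there is }y\in[-1,1]^{X_0}\text{ with }Sy/X_0=\vartheta u .
\end{equation}

\paragraph{The family.}
The actions are $\pm1$.
\begin{itemize}
\item At step $1$, action $-1$ leads to an absorbing safe state. Action $+1$ leads to a uniformly random switch state $n\in[m]$.
\item Taking action $a$ at switch $n$ sets a permanent flag with probability $p_{n,a}$.
\item From step $3$ on, outside the safe state, the state consists of the flag and a fresh uniform column index $i\in[X_0]$.
\item The objective pays $1$ at step $H$ in an unflagged column state, and $0$ elsewhere.
\end{itemize}
Members of the family differ only in the numbers $p_{n,a}$.

For $n\in[m]$, let $c^n=-\vartheta a$ at switch $n$, let $c^n=S_{ni}a/(mH_0)$ at column $i$ in steps $3,\dots,H-1$, and let $c^n=0$ elsewhere. The constraint rewards are $(1\pm c^n)/2$, except that they equal $1$ in the safe state. All thresholds are $H/2$, so $\bgap\ge1$. If $N$ is odd, repeat one constraint. Define
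\[
z_n(\pi)=\frac1{H_0}\sum_{h=3}^{H-1}\E[S_{n,i_h}a_h],
\]
where the summand is zero in the safe state. This quantity is $1/H_0$-Lipschitz in the occupancy measure.

\paragraph{Choosing the instance.}
We choose signs $u_1,\dots,u_m$, times $1=k_0<k_1<\dots<k_m$, and instances $\mathcal I_0,\dots,\mathcal I_m$. In $\mathcal I_n$, set $p_{i,-u_i}=\vartheta/(100k_{i-1})$ for $i\le n$, and set all other flag probabilities to zero. By \eqref{eq:cube}, each instance has optimal value $1$.

Given $\mathcal I_{n-1}$ and $k_{n-1}$, choose $u_n$ so that $u_nz_n(\pi^{k_{n-1}})\le0$ with probability at least $1/2$ in $\mathcal I_{n-1}$.

In $\mathcal I_n$, if $\Delta^k\to0$, then the probabilities of entering the safe state and of taking $-u_n$ at switch $n$ both vanish. The two constraints for $c^n$ then force $z_n(\pi^k)\to\vartheta u_n$. So we can choose $k_n$ such that $u_nz_n(\pi^{k_n})\ge3\vartheta/4$ with probability at least $0.94$ in $\mathcal I_n$.

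\paragraph{Conclusion.}
An episode of $\mathcal I_m$ can be coupled with one of $\mathcal I_n$ except with probability $\vartheta/(100k_n)$. Thus the laws of the first $k_n$ episodes differ by at most $0.01$ in total variation, and each function $z_i$ differs by at most $\vartheta/50$. In $\mathcal I_m$, each event
\[
|z_n(\pi^{k_n})-z_n(\pi^{k_{n-1}})|\ge\vartheta/2
\]
therefore has probability at least $0.42$. At least $m/5$ of these events occur with probability at least $(0.42-0.2)/0.8>1/4$. In that case,
\[
\Mov\ge\frac m5\cdot\frac{H_0\vartheta}2\ge\frac{H\sqrt N}{120},
\]
using $m\ge N/3$ and $H_0\ge H/4$. \qed

\subsection{Proof of Proposition~\ref{prop:path}}
Let $\vartheta=1/(10\sqrt A)$. For $j\in[A]$, define
\[
u_j=\frac14+\frac j{8A},\qquad z_j=\big(u_j+(-1)^j\vartheta,\ u_j-(-1)^j\vartheta\big)\in[1/8,1/2]^2 .
\]
Let $\Phi(y)=\sum_{n=1}^2\kl((1+y_n)/2,1/2)$ on $[-1,1]^2$. Its partial derivatives are $\operatorname{artanh}y_n$. At $z_j$ they are positive, their sum is at least $1/2$, and they differ by at most $8\vartheta/3$. Hence, for $i>j$,
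\[
\ip{\nabla\Phi(z_j)}{z_i-z_j}\ge\frac1{16A}-\frac{16\vartheta^2}3>0 .
\]
So $z_j$ is the unique minimizer of $\Phi$ among the points that dominate a point of $\mathrm{conv}\{z_j,\dots,z_A\}$.

\paragraph{The CMDP.}
At $x_1$, one action leads to states $e_1$, $e_2$ and $o$ with probabilities $(1-q)/2$, $(1-q)/2$ and $q$, where $0<q\le1/3$. All other actions lead to an absorbing safe state. At each $e_n$, half of the actions have sign $+1$ and half have sign $-1$; let $y_n$ be the mean sign.

From $e_1$, $e_2$ and $o$, the process moves to a good state, which pays objective reward $1$. The exception is that action $j$ at $o$ leads to a bad state with probability $p_j$. There is no other objective reward.

Let $c^n$ equal $2q/(1-q)$ times the sign at $e_n$, equal $-(z_j)_n$ for action $j$ at $o$, and be zero elsewhere. The constraint rewards are $(1+c^n)/2$, except that they equal $1$ in the safe state. The thresholds are $3/2$, so $\bgap\ge1$. A policy that avoids the safe state is feasible exactly when $y\ge\sum_j\pi(j\mid o)z_j$.

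Let $Z(\pi)$ be the expected sign collected at $e_1$ minus the expected sign collected at $e_2$. It is $1$-Lipschitz in the occupancy measure.

\paragraph{The zigzag.}
Suppose that exactly $p_1,\dots,p_{j-1}$ are positive. The optimal value is $1$, which is also the unconstrained maximum. Comparison in \eqref{eq:reg} with an optimal policy of largest entropy shows that every limit point of $\pi^\star_\tau$, as $\tau\to0$, is optimal and has largest entropy among optimal policies.

State $o$ contributes at most $q\ln A$ to the entropy. As $q\to0$, such policies therefore have $y\to z_j$ and $Z\to(-1)^j\vartheta$, whatever the positive values $p_i$ are. Fix $q$ so small that they satisfy $(-1)^jZ>3\vartheta/4$ for every $j$.

Start with all $p_j=0$. For $j=1,\dots,A$, choose $\tau_j<\tau_{j-1}$, with $\tau_0=1$, such that every maximizer of \eqref{eq:reg} at $\tau_j$ satisfies $(-1)^jZ>\vartheta/2$. If $j<A$, next choose $p_j>0$ small enough to preserve these strict inequalities at $\tau_1,\dots,\tau_j$. This is possible because $\Pi$ is compact and the objective in \eqref{eq:reg} is continuous in the policy and the kernel.

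In the final instance, $Z$ changes by at least $\vartheta$ between consecutive values $\tau_j$. The length of the curve is at least $(A-1)\vartheta\ge\sqrt A/20$. \qed

\end{document}
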